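\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Tt}{\mathcal{T}}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\child}{\mathrm{child}}

\title{Verifying Recursive Active Documents with Negation:\\
A Dichotomy for First-Order Guards\\ under Bounded Simple Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data tree rewriting with bounded simple paths can be verified when its guards are positive, while unrestricted negation is undecidable. We determine exactly which first-order guards can be allowed for pattern reachability. In our model, tags are transient or permanent. Permanent nodes are never deleted or renamed, and the queries that create them are tree pattern queries over permanent nodes. We isolate one kind of finite obstruction, called a zero test. Under bounded simple paths, pattern reachability and termination are decidable if no guard has a zero test. Any single guard that has one makes pattern reachability undecidable, given auxiliary transient tags. For a given path bound, the criterion is decidable. In particular, patterns over permanent nodes can be negated freely in recursive systems. For append-only documents with Boolean pattern guards, Tree-LTL is decidable on the finite runs that respect a given path bound.
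\end{abstract}

\noindent\textbf{Keywords:} Active documents, data tree rewriting, negation, automated verification, well-quasi-orders.

\section{Introduction}

A document updated by web services is both a database and a program. It stores values from an infinite domain, and its content determines which services can be called next. Many of the rules that govern such documents are about absence: an order is shipped only if it was not cancelled, and a discount is granted only to a customer with no earlier order. These rules need negation, and they are applied an unbounded number of times. It is hard for static analysis to support both features.

The work on Active XML illustrates this. Monotone documents \cite{ABM04} allow recursion, but their services cannot be disabled. Guarded Active XML \cite{ASV08} allows negated tree patterns in guards, and the temporal logic Tree-LTL is decidable for it in the absence of recursion. Genest, Muscholl and Wu \cite{GMW10} make the opposite choice. Their \emph{data tree pattern rewriting systems} (DTPRS) are recursive, and can delete subtrees, create fresh values and append query results. They prove that pattern reachability and termination are decidable if all guards are positive and the reachable documents, seen as graphs, have bounded simple paths. They also show that neither condition can simply be dropped. Their result on negation uses one particular guard, so it does not say which other guards are harmful.

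This paper settles that question for every first-order guard. The answer depends on what can be erased. We therefore let the designer declare some tags \emph{permanent} and the others \emph{transient}. Only transient nodes can be deleted or renamed, and queries that create permanent nodes must be tree pattern queries over permanent nodes. A guard has a \emph{zero test} if it holds exactly when a document contains no copy of a certain piece, and copies of this piece can be disposed of one at a time, by deleting their transient nodes and completing the rest. We call a guard \emph{tame} if it has no zero test. For systems with bounded simple paths we prove the following.
\begin{itemize}
\item If all guards are tame, then pattern reachability and termination are decidable (Theorem~\ref{t:main}).
\item Adding any one guard that is not tame to positive systems, with auxiliary transient tags, makes pattern reachability undecidable (Theorem~\ref{t:undec}).
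\item It is decidable whether a guard has a zero test within a given path bound (Proposition~\ref{p:pres}).
\end{itemize}
Positive guards are tame, so the first item contains the decidability theorem of \cite{GMW10}. Every negated pattern over permanent nodes is tame as well. In particular, a DTPRS with bounded simple paths that never deletes or renames can combine recursion, fresh values, arbitrary Boolean combinations of patterns and arbitrary tree pattern queries. For such systems we also decide Tree-LTL on finite runs (Theorem~\ref{t:ltl}). Even when all tags are transient, positiveness is not the exact boundary: the guard ``the number of items is not one'' is tame.

The embedding order used in \cite{GMW10} does not preserve negative guards. We replace it by a finer well-quasi-order, in which a document grows only by many copies of a piece whose type is already frequent. The main difficulty comes from queries with data disequalities. Each such query can enlarge the difference between a document and its pumped version, and runs are unbounded. We show that along any run this happens only a bounded number of times, because otherwise the permanent nodes would form a long simple path.

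\medskip
\emph{Related work:}
Our algorithms follow the scheme of well-structured transition systems \cite{ACJT96,FS01}. Graphs with bounded simple paths are well-quasi-ordered \cite{Ding92}, and this has also been applied to the $\pi$-calculus \cite{Mey08} and to graph rewriting \cite{KS14}. Recent complexity bounds for related models appear in \cite{BS26}, and well-quasi-orders for data-aware processes in \cite{CGGMR18}. Negative conditions have been handled by over-approximation \cite{ADBR07}, and for graph rewriting systems compatible with the minor order \cite{KS12}. Our analysis is exact. The idea that accumulating data combines well with negation appears in the Spocus transducers of \cite{AVFY00}. Their state only collects past inputs, whereas our rules feed query results back into the document.

Several tools come from finite model theory. Lemma~\ref{l:core} is a version of the usual pruning argument for bounded tree-depth \cite{EGT12,GH15}. Our $q$-extensions combine a bounded form of existential closure with a symmetry condition; related preservation theorems for $\exists^*\forall^*$ sentences are proved in \cite{SAC14}. The count of productive steps in Section~\ref{s:sim} adapts the argument that bounds a fixed-point iteration by the number of finite-variable types \cite{DLW95}.

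\emph{Organization of the paper:}
Section~\ref{s:def} introduces the model and zero tests, and Section~\ref{s:ex} gives examples. Section~\ref{s:undec} contains the undecidability results and Section~\ref{s:tame} the decidability results. Section~\ref{s:ltl} treats temporal properties. Three routine lemmas are proved in the appendix.

\section{Definitions and notations}\label{s:def}

Let $\Sigma$ be a finite alphabet. Each tag is either \emph{permanent} or \emph{transient}, and some tags are \emph{data tags}. A \emph{document} $T$ consists of a finite unordered tree labeled by $\Sigma$ and a finite set of \emph{values} from an infinite domain. Each node with a data tag carries one of these values. The parent of a permanent node must be permanent. The data leaves of \cite{GMW10} are nodes with a special data tag. We allow values that no node carries; guards and queries will not see them.

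The \emph{vertices} of $T$ are its nodes and its values. The graph $G(T)$ joins each node to its parent and to the value it carries. For $K\ge1$, let $\Tt_K$ be the set of documents whose graph has no simple path with more than $K$ edges.

A set of vertices is \emph{closed} if it contains the parent and the value of each of its nodes. In $\Tt_K$, the closure of a vertex has at most $2(K+1)$ elements. A closed set containing the root is a \emph{subdocument}, written $T\subseteq T'$. An \emph{embedding} of a closed set into a document is an injective map that sends nodes to nodes and values to values, and preserves the root, tags, parents and carried values.

\emph{Formulas} are first-order, with variables ranging over nodes. The atoms are $a(u)$ for $a\in\Sigma$, $\mathrm{root}(u)$, $u=v$, $\child(u,v)$, $\mathrm{desc}(u,v)$ and $u\sim v$. The last one says that $u$ and $v$ carry the same value. Embeddings preserve all quantifier-free formulas. A \emph{pattern}, or \emph{positive} formula, is an existential formula. This includes the data tree patterns of \cite{GMW10} and their positive combinations. A pattern is \emph{permanent} if its quantifiers are restricted to permanent nodes.

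A \emph{template} is a finite tagged forest in which each data node names its value: either the value of the node denoted by a variable, or a \emph{fresh name}. A \emph{rule} has variables $\bar z$, a first-order \emph{guard} $\gamma(\bar z)$, and a list of actions of three kinds:
\begin{itemize}
\item delete the subtree at $z_i$, which must be transient and not the root;
\item rename a transient node $z_i$ to a transient tag, keeping its value if it has one;
\item append below $z_i$ a template, some of whose leaves may be replaced by queries.
\end{itemize}
A \emph{query} has a quantifier-free \emph{body} $\beta(\bar u,\bar z)$ and a \emph{head}, which is a template tree. It produces one copy of the head for each \emph{match}, that is, each tuple $\bar u$ satisfying $\beta$. A rule applies to any tuple $\bar a$ of distinct nodes that satisfies its guard. Queries are evaluated before any change is made. Fresh names receive distinct new values, and values are never removed. Permanent nodes can be appended only below permanent nodes.

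A \emph{system} is a finite set of rules whose queries satisfy the following condition.
\begin{quote}
(Q) If the root of the head is permanent, then $\bar u$ ranges over permanent nodes only, and negation occurs in $\beta$ only in the form $\neg(u\sim v)$.
\end{quote}
Condition (Q) is vacuous when all tags are transient. When all tags are permanent it holds for every tree pattern query of \cite{GMW10}, including those with data disequalities.

\begin{lemma}\label{l:pull}
From a rule $R$ and a sentence $\psi$ one can compute a formula $\psi^R(\bar z)$ stating that the result of the actions of $R$ at $\bar z$ satisfies $\psi$. If $\psi$ is a pattern, or a permanent pattern, then so is $\psi^R$.
\end{lemma}

A DTPRS also has a data invariant, which Lemma~\ref{l:pull} moves into the guards, and a DTD. As in \cite{GMW10}, we assume that the rules preserve the DTD and we leave out data constants.

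Let $\Init$ be a set of initial documents, given by a first-order sentence. This covers DTDs and Boolean combinations of patterns. A system is \emph{$K$-bounded} if every document reachable from an initial one belongs to $\Tt_K$. We study two problems, in which such a bound $K$ is part of the input.
\begin{itemize}
\item \emph{Reachability:} does some document reachable from $\Init$ satisfy a given sentence $\psi$? We speak of \emph{pattern reachability} when $\psi$ is a pattern.
\item \emph{Termination:} is every run from a single given initial document finite?
\end{itemize}

\subsection{Zero tests}

A \emph{piece} over a document $B$ is a set $P=B'\setminus B$, where $B\subseteq B'$, together with its edges to $B$. We write $B+mP+nC$ for $B$ extended by $m$ disjoint copies of the piece $P$ and $n$ disjoint copies of the piece $C$. Each copy has its own copies of the values in the piece. Let $C^p$ consist of the values and the permanent nodes of $C$.

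A \emph{zero test} for a formula $\varphi(\bar z)$ consists of a document $B$, nodes $\bar a$ of $B$, and pieces $P,C$ over $B$ such that:
\begin{itemize}
\item[(Z1)] for all $m,n\ge0$, the document $B+mP+nC$ satisfies $\varphi(\bar a)$ iff $n=0$;
\item[(Z2)] $B+C^p$ embeds into $B+P$ by a map that fixes $B$.
\end{itemize}
By (Z2), a rule can turn a copy of $C$ into a copy of $P$. The formula $\varphi$ is \emph{$K$-tame} if it has no zero test for which all the documents $B+mP+nC$ belong to $\Tt_K$. It is \emph{tame} if it has no zero test at all. This is the same as being $K$-tame for every $K$, since the documents of a fixed zero test have bounded simple paths.

\section{MailOrder example}\label{s:ex}

The online store of \cite{GMW10} has customers, products, carts and orders. Its simple paths are bounded when the number of simultaneous carts is bounded. Declare the root, the customers and the orders permanent, and the products and carts transient. Paying now deletes a cart and appends an order. We also record the fate of an order by permanent leaves below it, which keeps the simple paths bounded. None of the following guards is positive, but all are tame by Proposition~\ref{p:examples} below.
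\begin{itemize}
\item An order $z$ is shipped only if it was neither shipped nor cancelled:
\[\neg\exists u\,\bigl(\child(z,u)\wedge(\mathrm{Shipped}(u)\vee\mathrm{Cancelled}(u))\bigr).\]
\item A welcome discount is granted only if no order carries the customer's identifier.
\item A rule is disabled for carts with exactly one item.
\end{itemize}
With these guards one can decide, for instance, whether an order can be both shipped and cancelled. In contrast, the next two guards have zero tests.
\begin{itemize}
\item No cart holds the product $z$. Take for $B$ a store with this product and an empty cart, for $C$ one item of this product in the cart, and for $P$ the empty piece.
\item Every order was shipped. Take for $B$ a store without orders, for $C$ an order, and for $P$ an order with a child $\mathrm{Shipped}$. All the nodes of these pieces are permanent.
\end{itemize}

\section{Undecidability}\label{s:undec}

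A formula $\varphi$ over $\Sigma$ can be used in a system with additional tags. It is then evaluated on the \emph{$\Sigma$-part} of the document, obtained by erasing the subtrees whose root has an additional tag. It is false if the root or one of its arguments is erased.

\begin{theorem}\label{t:undec}
Suppose that $\varphi$ has a zero test. Then, for some $K$, pattern reachability is undecidable for $K$-bounded systems with additional transient tags in which one guard is a conjunction of $\varphi$ and a pattern, and all other guards are positive. This holds without queries and for a single initial document.
\end{theorem}

\begin{proof}
Let $(B,\bar a,P,C)$ be a zero test. We simulate a 2-counter machine that empties its counters before halting. As for reset nets \cite{AK76}, we replace tests by resets and check at the end that nothing was lost.

The initial document is $B$ with auxiliary transient nodes. Each node of $B$ gets a child with a private tag. For each value of $B$, the root gets a child with a private tag that carries this value. Rules can therefore refer to every vertex of $B$. The root also gets a child for the control state and a child for each counter. The value of a counter is its number of token children. The three instructions are simulated as follows.
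\begin{itemize}
\item An increment appends a token and a copy of $C$. Each node $x$ of the copy gets a marker child with a tag naming $x$. All markers of this copy carry the same fresh value.
\item A decrement deletes a token and uses the markers to locate the nodes of one copy of $C$. It deletes these markers and the transient nodes of the copy. Following (Z2), it then appends the nodes needed to complete the rest to a copy of $P$.
\item The zero branch of a test deletes the counter node and appends an empty one.
\end{itemize}
Up to unused values, the $\Sigma$-part is always of the form $B+mP+nC$. Here $n$ is the sum of the two counters and of the number of tokens lost in resets. A last rule creates a target tag if the state is halting and $\varphi(\bar a)$ holds. By (Z1) this requires $n=0$, so no token was lost and the simulation was faithful. Conversely, a faithful halting simulation ends with $n=0$.

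If we remove the vertices of the initial document and the two current counter nodes, the remaining components have size bounded in terms of $P$ and $C$. Hence simple paths are bounded independently of the machine.
\end{proof}

Both parts of condition (Q) are needed.

\begin{proposition}\label{p:Q}
Suppose that queries with a permanent head may read transient nodes, or that they may use $\neg(u=v)$. Then pattern reachability is undecidable with guards that combine patterns and negated permanent patterns, already without data and at depth two.
\end{proposition}

\begin{proof}
We again simulate counters. In the first case, tokens are transient leaves. To test a counter, append to the root a permanent node with one permanent child per token, and mark this node by a transient child. The next rule checks that the marked node has no permanent child, and removes the mark.

In the second case, a counter is a marked permanent node and its tokens are permanent children. It is tested as above. A decrement selects a token $z$, copies all tokens $u\ne z$ below a new permanent node, and moves the mark there.
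\end{proof}

\section{Tame DTPRS}\label{s:tame}

This section shows that zero tests are the only obstruction.

\begin{theorem}\label{t:main}
For $K$-bounded systems whose guards are $K$-tame, termination and the reachability of $K$-tame sentences are decidable.
\end{theorem}

Let $T\subseteq T'$. We write $T\le_qT'$ if every closed set $X$ of at most $q$ vertices of $T'$, whose nodes outside $T$ are permanent, embeds into $T$ by a map that fixes $X\cap T$. We call $T'$ a \emph{$q$-extension} of $T$ if
\begin{itemize}
\item $T\le_qT'$, and
\item every vertex of $T'\setminus T$ has at least $q$ images under the automorphisms of $T'$ that fix $T$ pointwise.
\end{itemize}
A formula $\varphi(\bar z)$ is \emph{preserved by $q$-extensions in $\Tt_K$} if $T\models\varphi(\bar a)$ implies $T'\models\varphi(\bar a)$ whenever $T'\in\Tt_K$ is a $q$-extension of $T$. This property becomes weaker as $q$ grows.

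\begin{proposition}\label{p:pres}
From $\varphi$ and $K$ one can compute $q_0$ such that the following are equivalent:
\begin{enumerate}
\item $\varphi$ is $K$-tame;
\item $\varphi$ is preserved by $q_0$-extensions in $\Tt_K$;
\item $\varphi$ is preserved by $q$-extensions in $\Tt_K$ for some $q\ge1$.
\end{enumerate}
Moreover, it is decidable whether they hold.
\end{proposition}

The proof is in Section~\ref{s:pres}. We first draw two consequences.

\begin{proposition}\label{p:examples}
Tame formulas are closed under $\wedge$, $\vee$ and $\exists$. They include all patterns and all negations of permanent patterns. They also include the formulas ``the number of tuples $\bar u$ satisfying $\beta(\bar u,\bar z)$ is not in $F$'', where $\beta$ is quantifier-free and $F\subseteq\mathbb N$ is finite.
\end{proposition}

\begin{proof}
We check condition 3 for each $K$. It holds for quantifier-free formulas, and is closed under $\wedge$, $\vee$ and $\exists$. Suppose that a permanent pattern holds in $T'$ at nodes $\bar a$ of $T$. The closure of $\bar a$ and the witnesses has bounded size. For large $q$ it embeds into $T$ with $\bar a$ fixed, so the pattern holds in $T$. Finally, a tuple satisfying $\beta$ that is not contained in $T$ has at least $q$ images. So the number of tuples either stays the same or becomes at least $q$, and it suffices to take $q$ larger than all elements of $F$.
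\end{proof}

\begin{corollary}\label{c:dichotomy}
Let $\varphi$ be a first-order formula over $\Sigma$. Consider the systems with bounded simple paths, over alphabets extending $\Sigma$, whose guards are built from patterns and $\varphi$ using $\wedge$, $\vee$ and $\exists$. Pattern reachability is decidable for this class iff $\varphi$ is tame.
\end{corollary}

\begin{proof}
Taking $\Sigma$-parts turns a zero test over a larger alphabet into one over $\Sigma$. So a tame formula stays tame when tags are added. Apply Proposition~\ref{p:examples} and Theorems~\ref{t:undec} and~\ref{t:main}.
\end{proof}

\subsection{Well-structure of tame DTPRS}

In Section~\ref{s:wqo} we define, for each $t\ge1$, a decidable relation ``$T'$ is a \emph{$t$-pump} of $T$'' on $\Tt_K$, which implies $T\subseteq T'$. Let $\preceq_t$ be its reflexive and transitive closure, up to isomorphism. We assume for now the following two properties.

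\begin{proposition}\label{p:wqo}
The relation $\preceq_t$ is a well-quasi-order on $\Tt_K$.
\end{proposition}

Let $T\subseteq T'$ and let $T=T_0\to\cdots\to T_m$ be a run, with fresh values chosen outside $T'$. Its \emph{replay} $T'=T'_0,\dots,T'_m$ performs the same actions at the same nodes with the same fresh values, ignoring the guards. Every match in $T_j$ is a match in $T'_j$, so $T_j\subseteq T'_j$ for all $j$.

\begin{proposition}\label{p:sim}
From a system and numbers $K,q$ one can compute $t$ with the following property. If $T'$ is a $t$-pump of $T$, and a run from $T$ has a replay from $T'$ that stays in $\Tt_K$, then each $T'_j$ is a $q$-extension of $T_j$.
\end{proposition}

Note that $t$ does not depend on the length of the run.

\begin{proof}[Proof of Theorem~\ref{t:main}]
By Proposition~\ref{p:pres}, compute $q$ such that all guards and the target $\psi$ are preserved by $q$-extensions in $\Tt_K$. Take $t$ from Proposition~\ref{p:sim}. By induction on its length, the replay of a run from a $t$-pump satisfies all guards, up to and including the first step that leaves $\Tt_K$. If it never leaves $\Tt_K$ and the original run ends in $\psi$, then so does the replay.

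For reachability, let $U_0$ be the set of models of $\psi$ in $\Tt_K$. Let $U_{i+1}$ consist of $U_i$ and of the documents of $\Tt_K$ that have a successor in $U_i$ or outside $\Tt_K$. By the previous paragraph, each $U_i$ is closed under $t$-pumps, and hence upward closed for $\preceq_t$. By Proposition~\ref{p:wqo}, we have $U_{i+1}=U_i$ for some $i$.

The existence of a simple path longer than $K$ is expressed by a pattern. So Lemma~\ref{l:pull} provides a sentence defining each $U_i$. Satisfiability over $\Tt_K$ is decidable (Lemma~\ref{l:core} below), so we can detect when $U_{i+1}=U_i$ and then test whether $U_i$ meets $\Init$. No run from $\Init$ leaves $\Tt_K$, so this test decides whether $\psi$ is reachable.

For termination, unfold the runs from the initial document. Stop a branch as soon as it contains $T\to^+T'$ with $T\preceq_tT'$. Up to the choice of fresh values this tree is finitely branching, so it is finite by Proposition~\ref{p:wqo}. If no branch is stopped, the system terminates.

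Otherwise consider such a pair $T,T'$. The property of having a run of length $L$ or a run leaving $\Tt_K$ is closed under $t$-pumps. Since $T'$ is reachable, no run from it leaves $\Tt_K$. Hence a run of length $L$ from $T$ gives one from $T'$, and thus a longer one from $T$. So $T$ has runs of every length, and K\"onig's lemma gives an infinite run.
\end{proof}

\subsection{Tree decompositions}

A \emph{code} of a document $T$ is a rooted tree on the vertices of $T$, of height at most $2(K+1)^2$, in which the $T$-parent and the value of each node are among its ancestors. Values are labeled by a special symbol. A node is labeled by its tag and by the levels at which its $T$-parent and its value occur, if it has them. There are finitely many labels, and the labeled tree determines $T$ up to isomorphism.

\begin{lemma}\label{l:code}
Every document of $\Tt_K$ has a code.
\end{lemma}

For $r\ge1$, the \emph{$r$-type} of a labeled tree consists of the label of its root and, for each $r$-type, the number of child subtrees of this type, counted up to $r$. There are finitely many $r$-types of bounded height. The \emph{$r$-profile} of a tuple of vertices is the isomorphism type of the subtree formed by the root, the tuple and its ancestors. Here the tuple is distinguished and each vertex is labeled by the $r$-type of its full subtree. We use the following \emph{extension property}.
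\begin{quote}
If $\bar x$ and $\bar y$ have the same $r$-profile and length less than $r$, then for every $x$ there is $y$ such that $\bar xx$ and $\bar yy$ have the same $r$-profile.
\end{quote}
Indeed, follow the branch to $x$. Where it leaves the subtree spanned by $\bar x$, fewer than $r$ children are used. So an unused child of the same type exists on the other side, and below it the rest of the branch can be copied.

View documents as structures on their vertices, with the tags, the parent relation and the carrying relation. We write $T\equiv_rT'$ \emph{over $A$} if they satisfy the same first-order formulas of quantifier rank $r$ with parameters from $A$. For $r\ge K+2$ this equivalence preserves membership in $\Tt_K$. On $\Tt_K$ all our atoms are definable in this signature. We use two standard consequences of Ehrenfeucht--Fra\"iss\'e games. Let $A$ be a common subdocument of $T$ and $T'$, and let $P,P'$ be pieces over $A$.
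\begin{itemize}
\item[(E1)] If $T\equiv_rT'$ and $A+P\equiv_rA+P'$ over $A$, then $T+P\equiv_rT'+P'$ over $A$.
\item[(E2)] $T+nP\equiv_rT+rP$ over $A$, for all $n\ge r$.
\end{itemize}

\begin{lemma}\label{l:core}
There is a number $f(r,a)$, computable from $r,a,K,\Sigma$, with the following property. Every set $A$ of at most $a$ vertices of a document $T\in\Tt_K$ lies in a subdocument $T_0$ with at most $f(r,a)$ vertices such that
\[T_0+m\,(T\setminus T_0)\equiv_rT\ \text{ over }A,\qquad\text{for all }m\ge0.\]
\end{lemma}

The case $m=0$ is a small model property, so satisfiability over $\Tt_K$ is decidable.

\subsection{Well-quasi-ordering by pumps}\label{s:wqo}

Let $v$ be a vertex of a labeled tree, and let $\sigma$ be a labeled tree such that at least $t$ child subtrees of $v$ have the $t$-type of $\sigma$. A \emph{$t$-pump} adds $n\ge t$ copies of $\sigma$ below $v$. It does not change the $t$-type of any existing vertex. For $T\subseteq T'$ in $\Tt_K$, we say that $T'$ is a $t$-pump of $T$ if some code of $T'$ is obtained in this way from a code of $T$.

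\begin{proof}[Proof of Proposition~\ref{p:wqo}]
We show by induction on $h$ that sequences of pumps well-quasi-order the labeled trees of height at most $h$. The case $h=0$ is clear. By induction, there are finitely many minimal trees of height less than $h$. For each tree of height less than $h$, fix a minimal tree below it, called its \emph{seed}. A tree and its seed have the same $t$-type.

Take an infinite sequence $S_0,S_1,\dots$ of trees of height at most $h$. For each seed, count the child subtrees of the root that have this seed. Passing to a subsequence, we may assume that the root label is constant, and that each count is either constant, or at least $t$ and increasing by at least $t$ at every step. By Higman's lemma there are $i<j$ and an injection from the child subtrees of $S_i$ to those of $S_j$ that maps each subtree to a larger or equal one with the same seed.

For each seed $\sigma$ whose count increases, add the missing number of copies of $\sigma$ below the root of $S_i$. This is a $t$-pump. Then pump each old child subtree into its image, and each new copy into an unmatched subtree with that seed. The result is $S_j$.

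Apply this to codes of documents in $\Tt_K$. Each intermediate tree is a prefix of $S_j$ that contains $S_i$. So it is the code of a subdocument of the $j$-th document, and this subdocument is in $\Tt_K$.
\end{proof}

\subsection{Replaying runs}\label{s:sim}

We now prove Proposition~\ref{p:sim}. Let $T'$ be obtained by adding $n\ge t$ copies of $\sigma$ below the vertex $v$ of a code of $T$. Let $N$ be the set of added vertices, and $N^p$ the set of its values and permanent nodes. Values in $N$ are called \emph{new}. All other values of $T'_j$ belong to $T_j$.

Permuting the $n$ copies gives automorphisms of $T'$ that fix $T$. By induction they act on each $T'_j$ and fix $T_j$: the head copy of a match is sent to the head copy of its image. Every vertex of $T'_j\setminus T_j$ has at least $n$ images. Indeed, it belongs to $N$, or it was created at some step $i$ by a match containing a node outside $T_i$. It remains to show that $T_j\le_qT'_j$.

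A \emph{record} is the permanent part of a head copy created during the replay, when this part is nonempty. Records are disjoint subtrees and are never deleted. Each permanent node of $T'_j\setminus T_j$ lies in $N$ or in a record attached to a node of $T_j$. The \emph{content} of a record consists of its query, the node to which it is attached, and the tuple of values that it carries. The content of a match is that of its record. Records with the same content are \emph{twins}. A content is \emph{new} if it includes a new value, and \emph{old} otherwise. The \emph{frame} of a content is obtained by replacing its new values by blanks.

Compute $c\ge2$ such that a record has at most $c$ permanent nodes and values as neighbors when it is created, and such that the closure of a match and of the nodes $\bar a$ selected by the rule has at most $c$ vertices. Let $s=3qc^2$. In this proof, \emph{profile} means $s$-profile in the tree formed by $v$ and the $n$ copies. The number of profiles of tuples of length at most $c$ has a computable bound that does not depend on $t$, $n$ or $\sigma$.

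We select a set $E_j$ of records with new contents, and put
\[F_j=T_j\cup N^p\cup E_j\ \subseteq\ T'_j .\]
Start with $E_0=\emptyset$. At step $j$, go through the matches with new content that lie in $F_j$. Add the record of such a match unless $q$ records with this content have already been selected. Let $e_j(\kappa)$ be the number of records of content $\kappa$ in $E_j$, and let $m_j(\kappa)$ be the number of matches of step $j$ that have content $\kappa$ and lie in $F_j$. For new $\kappa$,
\[e_{j+1}(\kappa)=\min\bigl(q,\ e_j(\kappa)+m_j(\kappa)\bigr).\]
Step $j$ is \emph{productive} if $E_{j+1}\ne E_j$.

\medskip\noindent\textbf{Claim 1.}
\emph{The number $e_j(\kappa)$ depends only on $j$, the frame of $\kappa$ and the profile of its tuple of new values.}

We use induction on $j$. Let $\kappa,\kappa'$ have the same frame, and tuples $\bar y,\bar y'$ of new values with the same profile. Take $i\le q$ matches of content $\kappa$ in $F_j$. Let $X$ be the closure of $\bar a$, these matches and the records of $E_j$ that they meet. Then $|X\cap N|\le qc+qc^2$. By the extension property, $\bar y\mapsto\bar y'$ extends to a profile-preserving map $g$ on $X\cap N$. Let $g$ be the identity on $T_j$.

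For each content $\lambda$ of a record of $E_j$ in $X$, the induction hypothesis gives $e_j(g(\lambda))=e_j(\lambda)$. We can therefore extend $g$ injectively to these records. This yields an embedding of $X$ into $F_j$, which maps our matches to $i$ distinct matches of content $\kappa'$. By symmetry, $\min(q,m_j(\kappa))=\min(q,m_j(\kappa'))$, and the claim follows.

\medskip\noindent\textbf{Claim 2.}
\emph{If $t>c(K+1)$, then the number of productive steps is at most a computable number $b$ that depends only on the system, $K$ and $q$.}

Let $m$ be the length of the run, and let $Z$ be the set of vertices of $T_m$ adjacent to a record of $E_m$. For $z\in Z$, choose such a record and a new value in it, and let $\pi(z)$ be the profile of this value. By the extension property and Claim~1, for \emph{every} value $y$ of profile $\pi(z)$, some record of $E_m$ is adjacent to both $z$ and $y$. There are at least $n$ such values $y$.

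Suppose that more than $c(K+1)$ vertices of $Z$ have the same $\pi(z)=\pi$. Choose $w_0,w_1,\dots,w_{K+1}$ alternately among these vertices and among the values of profile $\pi$, together with records $\rho_i$ of $E_m$ adjacent to $w_{i-1}$ and $w_i$. At each stage we can choose $w_i$ adjacent to none of $\rho_1,\dots,\rho_{i-1}$, since these have at most $cK$ neighbors in $F_m$. Then the $w_i$ are distinct, and so are the $\rho_i$. Records are connected, so we obtain a simple path longer than $K$ in $T'_m$, a contradiction.

Thus $|Z|$ is at most $c(K+1)$ times the number of profiles. This bounds the number of frames that occur in $E_m$. By Claim~1, a productive step increases the count associated with some pair of such a frame and a profile. These counts never decrease and never exceed $q$, which proves the claim.

\medskip
We now fix $t=q\,c^{\,b+1}+c(K+1)$.

\medskip\noindent\textbf{Claim 3.}
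\emph{For all $j$ we have $T_j\le_{cq}F_j$.}

First, $T_0\le_tF_0$. Let $X$ be a closed set of at most $t$ vertices. To the copies of $\sigma$ that meet $X$, we can assign distinct old child subtrees of $v$ that have the same $t$-type and avoid $X$. The extension property maps the part of $X$ in each copy into the assigned subtree, preserving its $t$-profile. Together with the identity on $X\cap T$, this is an embedding.

Now assume $T_j\le_QF_j$, and let $X\subseteq F_{j+1}$ be closed. Let $X^-\subseteq F_j$ be the closed set of its vertices that existed before step $j$.

If step $j$ is not productive, then $X\setminus X^-\subseteq T_{j+1}$. For $|X|\le Q$, embed $X^-$ into $T_j$ and extend by the identity. The images of nodes outside $T_j$ are permanent, so the step neither deletes nor renames them. Hence $T_{j+1}\le_QF_{j+1}$.

If step $j$ is productive, consider all records created at this step that meet $X$, including those in $T_{j+1}$. Their matches lie in $F_j$. For each of them, add to $X^-$ the closure of its match and of $\bar a$. The resulting set has at most $c|X|$ vertices. For $|X|\le Q/c$ it therefore has an embedding $g$ into $T_j$ that fixes its vertices in $T_j$. Map the record of a match $\mu$ to the record of $g(\mu)$, map $X^-$ by $g$, and fix the rest of $X$. Distinct matches have distinct images, and matches in $T_j$ are fixed. So this is an embedding of $X$ into $T_{j+1}$ that fixes $X\cap T_{j+1}$. Hence $T_{j+1}\le_{\lfloor Q/c\rfloor}F_{j+1}$.

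By Claim~2 we divide by $c$ at most $b$ times, and the claim follows.

\medskip\noindent\textbf{Claim 4.}
\emph{Every record of $T'_j$ outside $F_j$ has at least $q$ twins in $F_j$.}

Assume this for $j$. We first show:
\begin{quote}
$(*)$ If some match of step $j$ with content $\kappa$ does not lie in $F_j$, then $m_j(\kappa)\ge q$.
\end{quote}
By (Q) the match consists of permanent nodes, so its nodes outside $F_j$ belong to records. Map each of these records to a twin in $F_j$. This preserves all true atoms and changes no carried value. By (Q), the result is again a match, with the same content. The $q$ choices for one of the records give $q$ distinct matches. This proves $(*)$.

Consider a record of content $\kappa$ that is created at step $j$ and lies outside $F_{j+1}$. Suppose that $\kappa$ is new. Then either its match lies in $F_j$ and it was skipped, or $(*)$ applies. In both cases $e_{j+1}(\kappa)=q$.

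Suppose that $\kappa$ is old. The match does not lie in $T_j$, so it has at least $n\ge q$ images under permutations of the copies, all of content $\kappa$. Either they all lie in $F_j$ or $(*)$ applies, so $m_j(\kappa)\ge q$. Apply Claim~3 to the closure of $\bar a$ and of $q$ such matches. The embedding fixes the values of $\kappa$, so $T_j$ has $q$ matches of content $\kappa$. Their records are the required twins. This proves Claim~4.

\medskip
Finally, let $X\subseteq T'_j$ be a closed set of at most $q$ vertices whose nodes outside $T_j$ are permanent. At most $q$ records meet $X$. By Claim~4, those outside $F_j$ can be mapped to distinct twins in $F_j$ that avoid $X$. This embeds $X$ into $F_j$ and fixes $X\cap F_j$. Composing with the embedding from Claim~3 gives $T_j\le_qT'_j$. This completes the proof of Proposition~\ref{p:sim}. \qed

\subsection{Extracting zero tests}\label{s:pres}

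\begin{proof}[Proof of Proposition~\ref{p:pres}]
Clearly 2 implies 3. To see that 3 implies 1, let $(B,\bar a,P,C)$ be a zero test within $\Tt_K$. Then $B+qP+qC$ is a $q$-extension of $B+qP$. Indeed, the copies of $C$ can be permuted. Given a closed set $X$ as in the definition of $\le_q$, (Z2) maps the copies of $C^p$ that meet $X$ into distinct copies of $P$ that avoid $X$. By (Z1), $\varphi$ is not preserved.

We turn to the implication from 1 to 2. Choose $r\ge K+2$ such that $\equiv_r$ preserves $\varphi$ on $\Tt_K$, and put
\[a=2(K+1)(K+|\bar z|+1),\qquad s=f(r,a),\qquad q_0=(K+1)^2(r+s+1)+a+s(s+1).\]
Suppose that $T'\in\Tt_K$ is a $q_0$-extension of $T$, and that $\varphi(\bar a)$ holds in $T$ but not in $T'$. We build a zero test.

\smallskip\noindent\textbf{A frequent component.}
Let $\Gamma$ be the group of automorphisms of $T'$ that fix $T$. Let $M$ be a connected component of $G(T')\setminus T$, and $\Gamma_M$ its stabilizer. Some vertex of $M$ has a $\Gamma_M$-orbit of size at most $(K+1)^2$ (compare \cite{BDK12}). Otherwise, take a longest simple path $L$ of $M$. For $x,y\in L$, a random element of $\Gamma_M$ maps $x$ to $y$ with probability less than $(K+1)^{-2}$. So some image of $L$ is disjoint from $L$. This is impossible, since two longest paths of a connected graph intersect.

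This vertex has at least $q_0$ images under $\Gamma$, so $M$ has at least $r+s+1$ images. Add the $\Gamma$-orbits of components to $T$ one after the other. At some point we find a document $U\supseteq T$ and a component $M$ with $\ell\ge r+s+1$ copies such that $\varphi(\bar a)$ holds in $U$ but not in $U+\ell M$.

\smallskip\noindent\textbf{The piece $C$.}
The component $M$ has at most $K$ neighbors in $T$. Otherwise we could join $K+1$ of them through distinct copies of $M$, obtaining a simple path of length at least $2K$. So these neighbors and $\bar a$ lie in a subdocument $A\subseteq T$ with at most $a$ vertices. Lemma~\ref{l:core}, applied to $A+M$, gives a piece $C\subseteq M$ with at most $s$ vertices such that $A+C\equiv_rA+M$ over $A$.

By (E1) and (E2), $U+nC\equiv_rU+\ell M$ over $A$ for all $n\ge r$. Hence all the documents $U+nC$ are in $\Tt_K$, and there is a largest $n_0$ such that $U+n_0C$ satisfies $\varphi(\bar a)$. Note that $n_0<r$.

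\smallskip\noindent\textbf{The piece $P$.}
Apply Lemma~\ref{l:core} to $U$ and $A$. We get a subdocument $U_0\supseteq A$ with at most $s$ vertices, and we put $P=U\setminus U_0$. By (E1),
\[U_0+mP+nC\equiv_rU+nC\ \text{ over }A,\qquad\text{for all }m,n\ge0.\]
So $B=U_0+n_0C$ satisfies (Z1), and all the documents $B+mP+nC$ are in $\Tt_K$.

For (Z2), let $X\subseteq T'$ consist of $A$ and of the copies of $C^p$ in $s+1$ copies of $M$. This set is closed and has at most $q_0$ vertices. Since $T\le_{q_0}T'$, it embeds into $T\subseteq U$ with $A$ fixed. The $s+1$ copies have disjoint images, so one image $I$ avoids $U_0$. Then $I\subseteq P$, which gives (Z2).

\smallskip\noindent\textbf{Decidability.}
The sizes of $B$ and $C$ have computable bounds. Apply Lemma~\ref{l:core} to $U$ and the set $U_0\cup I$. This gives a piece $P'$ of computably bounded size with $I\subseteq P'\subseteq P$ and $U_0+P'\equiv_rU_0+P$ over $U_0$. By (E1), it can replace $P$. Thus a formula that is not $K$-tame has a zero test of computably bounded size within $\Tt_K$. By (E2), a candidate can be checked by considering only $m,n\le r$.
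\end{proof}

\section{Verification of temporal properties}\label{s:ltl}

Call a system \emph{append-only} if all its tags are permanent and its guards are Boolean combinations of patterns. Every DTPRS without deletion and renaming is of this form. A \emph{Tree-LTL} sentence \cite{ASV08} has the form $\forall\bar X\,\theta$. The variables $\bar X$ range over the domain of values, and $\theta$ is an LTL formula whose propositions are patterns that may compare values with $\bar X$. Tree-LTL is undecidable for positive systems with deletion \cite{GMW10}. For append-only systems and finite runs we obtain decidability. Here the system need not be $K$-bounded, because negation can enforce the bound.

\begin{theorem}\label{t:ltl}
Given an append-only system, a first-order sentence $\Init$, a number $K$ and a Tree-LTL sentence, it is decidable whether the Tree-LTL sentence holds on every finite run from $\Init$ that stays in $\Tt_K$.
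\end{theorem}

\begin{proof}
Restrict $\Init$ to $\Tt_K$, and add to each guard the condition that the result belongs to $\Tt_K$. By Lemma~\ref{l:pull}, this condition is a negated permanent pattern. The runs of the new system are exactly the runs under consideration.

We look for a run and values for $\bar X$ that satisfy $\neg\theta$. After a case distinction, we may assume that these values are distinct. Each of them is present initially, is created as a fresh value at some step, or never appears. From the moment it appears, we store it in a transient child of the root, its \emph{register}. Registers are created either by the initial condition or by a variant of the rule that creates the value. Until then, the variable differs from every value of the document. So each proposition of $\theta$ becomes a permanent pattern with the existing registers as parameters.

Take a finite automaton for $\neg\theta$ over truth assignments to the propositions. One more transient node stores its state and the set of existing registers. Combine each rule with each transition of the automaton, and check the truth assignment in the guard. The quantifiers of the original guards are restricted to permanent nodes. The target says that the automaton accepts after reading the current document.

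All guards and the target are tame by Proposition~\ref{p:examples}. We have added at most $d=|\bar X|+1$ nodes, so the system is $(d+1)(K+2)$-bounded. Theorem~\ref{t:main} applies.
\end{proof}

\section{Conclusion}

For data tree rewriting with bounded simple paths and queries satisfying (Q), a first-order guard keeps pattern reachability decidable exactly when it has no zero test. Recursion therefore does not force guards to be positive. Patterns over data that is never erased can be negated freely, while the rest of the document is rewritten as before. Neither part of (Q) can be dropped by Proposition~\ref{p:Q}, and the path bound cannot be dropped by \cite{GMW10}.

We have not determined the complexity of our procedures. We also do not classify termination for guards that have a zero test, and Theorem~\ref{t:ltl} does not cover infinite runs. A natural next step is to extend the dichotomy to finer update policies, such as renamings that follow an irreversible life cycle.

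\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{l:pull}]
A node of the result is an old node, a template node, or a pair of a head node and a match. So there are finitely many kinds of nodes, and a node of a given kind is represented by a tuple of old nodes of fixed length. The condition for a tuple to represent a node is quantifier-free: the node must not lie in a deleted subtree, and a match must satisfy its body. For given kinds, each atom about the result is a quantifier-free formula in the representing tuples and $\bar z$.

Replace each existential quantifier of $\psi$ by a disjunction over kinds, quantifying over the representing tuple, and treat universal quantifiers dually. Existential formulas stay existential. A permanent node of the result is represented by itself, by the empty tuple, or by a match of a query with a permanent head. By (Q), its representing tuple consists of permanent nodes.
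\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:code}]
Set aside the unused values; at the end they become children of the root of the code. The rest of $G(T)$ is connected. As in \cite{GMW10}, take a depth-first search tree of it, which has height at most $K$. Every edge joins an ancestor and a descendant in this tree. So every nonempty connected set $M$ has a unique vertex $w$ of least search depth.

We build a tree for $M$ recursively. List the vertices of $M$ that belong to the closure of $w$: first the values, then the nodes by increasing depth in $T$. Arrange them in a chain, remove them from $M$, and attach the trees of the remaining components below the end of the chain. A chain has at most $2(K+1)$ vertices. The least search depth increases with each recursive call, so a branch consists of at most $K+1$ chains.

Let $u$ be a node in the chain for $M$, and let $x$ be its parent or its value. If $x\in M$, then $x$ occurs earlier in the same chain. Otherwise $x$ is a neighbor of $M$ outside $M$, so it was removed in a chain above. In both cases $x$ is an ancestor of $u$.
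\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:core}]
Take a code of $T$ and put $r'=r+a+1$. Select vertices from the top down, starting with the root of the code. For each selected vertex and each $r'$-type, select $r'$ children of this type, or all of them if there are fewer. Do this so that all vertices of $A$ and the root of $T$ are selected. The selected vertices form a subdocument $T_0$ of computably bounded size.

Replace each maximal unselected subtree by $m$ copies. The result is a code of $T_0+m(T\setminus T_0)$. By induction from the leaves, every selected vertex keeps its $r'$-type. So a tuple listing $A$ has the same $r'$-profile in both codes. The extension property then lets Duplicator preserve profiles for $r$ further rounds. A profile determines the atomic relations of its tuple, so the two documents are $\equiv_r$-equivalent over $A$.
\end{proof}

\end{document}
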